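# MINIMAX RATE OF SOFTMAX POLICY GRADIENT ESTIMATION AND THE PRICE OF UNBIASEDNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-free primal-dual methods for constrained reinforcement learning often estimate policy gradients without bias from trajectories of geometric length. We determine how far such estimators can be improved. We consider tabular softmax policies, rewards in $[-1,1]$, effective horizon $H=1/(1-\gamma)\ge2$, and an expected budget of $B\ge H^2$ simulator calls. In the worst case over finite Markov decision processes (MDPs) of any size, the optimal mean squared Euclidean error is $\Theta(H^4/B)$ among unbiased estimators, and
$$\Theta\Big(\frac{H^3}{B}\min\big\{\sqrt{H\log B},\,H\big\}\Big)$$
among all estimators. Unbiasedness therefore costs a factor of order $\sqrt{H/\log B}$ whenever $\log B\le H$. The unbiased lower bound uses exponentially many states, but for estimators based on $n$ on-policy trajectories, $3nH^2$ states suffice. The main difficulty is an upper bound that does not depend on the number of states. We obtain it by analyzing batch temporal-difference estimates through a martingale that deletes the observed transitions one at a time.

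## 1 INTRODUCTION

Constrained reinforcement learning (RL) maximizes a return subject to limits on expected costs (Altman, 1999). Primal-dual methods do this by ascending the policy gradient of a Lagrangian. Without a model, that gradient must be estimated from finite trajectories, although the objective has an infinite horizon.

The paper *Convergence Rate of Primal-Dual Approach to Constrained Reinforcement Learning with Softmax Policy*, cited below as [PD-PG], bases its model-free analysis on trajectories of geometric length. Its Theorem 3 asserts that its gradient estimator is unbiased, with second moment at most $4H^3$ per coordinate. This raises three questions. (i) What is the smallest error of an unbiased estimator of the whole gradient? (ii) Can a biased estimator do better, even when the states far outnumber the samples? (iii) If so, by how much? We answer them up to absolute constants for tabular softmax policies and budgets $B\ge H^2$.

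### 1.1 MAIN CONTRIBUTIONS

**Lower Bounds.** In Section 3, we show that every unbiased estimator has worst-case error $\Omega(H^4/B)$, even with adaptive access to a simulator (Theorem 1). REINFORCE attains this order. For $n$ on-policy trajectories, the same obstruction appears on an MDP with at most $3nH^2$ states (Theorem 2). For arbitrary estimators and $B\ge H^2$, Theorem 1 gives the lower bound
$$\Omega\Big(\frac{H^3}{B}\min\big\{\sqrt{H\log B},\,H\big\}\Big).\tag{1}$$

**An Optimal Estimator.** In Section 4, we attain (1), including its logarithm, from on-policy trajectories alone (Theorems 3 and 4). The guarantee does not involve the numbers of states and actions, a mixing time, or a coverage coefficient. Table 1 restates the results as sample complexities.

### 1.2 RELATED WORK

**Unbiased Estimators.** Geometric horizons are used by Paternain (2018) and Zhang et al. (2020). For estimators of REINFORCE type (Williams, 1992), Yuan et al. (2022) bound the variance by $\mathcal O(H^3)$ per trajectory, which corresponds to $H^4/B$ up to a logarithm from truncation. To our knowledge, no earlier estimator improves on this order uniformly over finite MDPs.

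**Efficiency and Lower Bounds.** The closest works study finite-horizon problems with general policies. Huang & Jiang (2020) derive a Cramér–Rao bound for policy gradients in tree MDPs. Kallus & Uehara (2020) derive and attain the asymptotic efficiency bound. Ni et al. (2022) analyze a plug-in estimator once the sample size exceeds a threshold that grows with the feature dimension. These results do not give the minimax rate when the MDP may grow with the sample size. The lower bounds of Cesani et al. (2026) and Paczolay et al. (2026) concern policy optimization rather than estimation at one policy.

**Temporal-Difference Estimators.** Cheikhi & Russo (2023) show that batch temporal-difference (TD) learning can estimate advantages much more accurately than Monte Carlo, asymptotically. Grünewälder & Obermayer (2011) relate it to Rao–Blackwellization. We use the classical count of Markov paths with given transition frequencies (Whittle, 1955). Our lower bounds adapt Assouad's method, Bhattacharyya's higher-order bound, and the slowly absorbing states of Azar et al. (2013).

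| Estimators | Upper bound | Lower bound |
|---|---|---|
| Unbiased | $H^4\epsilon^{-2}$ (REINFORCE) | $H^4\epsilon^{-2}$ (**this work**) |
| All | $H^{7/2}\epsilon^{-2}\sqrt{\log(H/\epsilon)}$ (**this work**) | $H^{7/2}\epsilon^{-2}\sqrt{\log(H/\epsilon)}$ (**this work**) |

Table 1: Worst-case simulator calls for mean squared error $\epsilon^2$, up to absolute constants. Here $\epsilon$ is below a small absolute constant and $\log(H/\epsilon)\le H$.

## 2 PRELIMINARIES

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if both directions hold. Norms are Euclidean unless marked otherwise.

**Constrained RL with Softmax Policy.** Let $(\mathcal S,\mathcal A,\mathbb P,r,\rho_0,\gamma)$ be a finite MDP with $|r(s'|s,a)|\le1$ and $H=1/(1-\gamma)\ge2$. Let $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$, and let $J(\theta)$ be the expected discounted return from $\rho_0$.

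With costs $|c_i|\le1$, the primal gradient of the Lagrangian is the policy gradient of the reward $r-\sum_i\lambda_ic_i$. Our upper bounds therefore apply to it after multiplication by $(1+\|\lambda\|_1)^2$. Our lower bounds apply at $\theta=0$, $\lambda=0$, where [PD-PG] starts.

**Estimators.** An estimator $X$ of $\nabla J(\theta)$ knows $\mathcal S,\mathcal A,\gamma,\rho_0,\theta$. It calls a simulator at adaptively chosen pairs $(s,a)$, and each call returns a next state and its reward. It has *budget* $B$ if its expected number of calls is at most $B$ on every MDP. Its *error* is $\mathbb E\|X-\nabla J(\theta)\|^2$.

Let $\mathcal E(B)$ be the infimum, over estimators with budget $B$, of the supremum of the error over finite MDPs and $\theta$. Let $\mathcal E_{\rm unb}(B)$ be the same quantity for estimators that are unbiased on every instance.

**Rollouts.** A *rollout* follows $\pi_\theta$ from $\rho_0$ and stops after each call with probability $1-\gamma$. It makes $H$ calls on average. Its *outcome* $R$ is its last reward. We regard it as a path
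$$o\to s_0\to(s_0,a_0)\to s_1\to\cdots\to(s_T,a_T)\to R$$
in an absorbing Markov chain. The vertices are a source $o$, the states, the pairs, and one terminal vertex for each reward value.

Throughout, $y=(s,a)$ denotes a pair and $s$ its state. We use the following notation.

- $G(x,z)$ is the expected number of visits to $z$ from $x$, including time zero, and $G_y=G(y,y)$.
- $\xi_y$ is the number of visits of a rollout to $y$, and $N(y)=\mathbb E\xi_y$. We ignore pairs with $N(y)=0$.
- $p_z$ is the probability that a rollout visits $z$.
- $v(z)=\mathbb E_zR$ and $\alpha(y)=v(y)-v(s)$.

The advantage function is $H\alpha$, so the policy gradient theorem reads
$$\nabla J=Hg,\qquad g_y=N(y)\alpha(y).\tag{2}$$
Along a rollout, $v$ is a martingale bounded by $1$, and its increment on the edge $s\to y$ is $\alpha(y)$. With Cauchy–Schwarz, this gives
$$\sum_yN(y)=H,\qquad\sum_yN(y)\alpha(y)^2\le1,\qquad\sum_y|g_y|\le\sqrt H.\tag{3}$$
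Given $\xi_y\ge1$, the count $\xi_y$ is geometric with mean $G_y\le H$. Hence
$$N(y)=p_yG_y,\qquad\mathbb E\xi_y^2\le2N(y)^2/p_y.\tag{4}$$

**REINFORCE.** The estimator $HR\sum_{t\le T}\nabla\log\pi_\theta(a_t|s_t)$ is unbiased. The scores are martingale differences with conditional second moment at most $1$. The average over $n$ rollouts therefore has error at most
$$H^3/n.\tag{5}$$

## 3 LOWER BOUNDS FOR POLICY GRADIENT ESTIMATION

Our first construction is a binary tree in which each branching decision is spread over a corridor. The uniform policy crosses a corridor of half-length $\ell$ in $\ell^2$ steps on average. The logarithm of its exit probability has a gradient of squared norm $\Omega(\ell)$. A tree of depth $D$ thus amplifies uncertainty at its leaves by a factor $D\ell$, provided $D\ell^2\le H$.

A biased estimator can ignore leaves that it has too few samples to learn, which limits $D$ to about $\log(B/H)$. An unbiased estimator cannot.

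**Theorem 1.** *Let $H\ge2$. The following bounds hold already for two actions and $\theta=0$.*

*(a) For every $B\ge2H$,*
$$\mathcal E(B)\gtrsim\frac{H^3}{B}\min\big\{\sqrt{H\log(B/H)},\,H\big\}.$$

*(b) For every $B>0$, we have $\mathcal E_{\rm unb}(B)\ge H^4/(1152B)$.*

*Part (a) uses at most $3B/\sqrt H$ states, and part (b) at most $3\cdot2^H$.*

**Remark 1.** Both bounds persist under Assumptions 1–2 of [PD-PG]. A zero cost with limit $1$ satisfies Slater's condition, and Appendix A allows $\rho_0$ to have full support.

For the usual mini-batch estimators, polynomially many states suffice.

**Theorem 2.** *Let $H\ge2$ and $n\ge1$. Suppose an estimator observes only $n$ independent rollouts from $\rho_0$ and is unbiased on all MDPs with two actions and at most $3nH^2$ states. Then its error at $\theta=0$ is at least $H^3/(350n)$ on one of these MDPs.*

The proofs are in Appendices A and B.

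## 4 AN OPTIMAL ESTIMATOR WITH FINITE HORIZON TRAJECTORIES

### 4.1 DILEMMA IN MONTE-CARLO ROLLOUT

A Monte-Carlo estimate passes the noise of the outcome to every coordinate that the rollout touches, and there can be $H$ of them. We separate two cases. If a rollout tends to return to a pair many times, it can contain few such pairs, and Monte Carlo is affordable. For the remaining pairs, we pool the rollouts through their empirical chain.

### 4.2 TWO COORDINATE ESTIMATORS

**Last-Visit Estimator.** Let $I_y$ indicate that a rollout visits $s$ and that its last action there is $a$. Suppose $K$ of $n$ rollouts visit $s$. If $K\ge2$, let $\hat g^{\,\rm last}_y$ be $K/n$ times the unbiased sample covariance of $(R,I_y)$ over those $K$ rollouts. Otherwise let it be $0$. The next auxiliary result follows from the classical last-exit decomposition (Appendix C).

**Proposition 1.** *For every pair, $|g_y|\le2p_y$ and $\mathbb E(\hat g^{\,\rm last}_y-g_y)^2\le20p_y/n$. Consequently, by (3),*
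$$\sum_yg_y^2/p_y\le2\sqrt H.\tag{6}$$

**Batch TD Estimator.** Let $F_n$ be the directed multigraph formed by all steps of $n$ rollouts. Let $\hat v(z)$ be the expected outcome of the walk from $z$ that always follows a uniformly chosen outgoing edge of $F_n$. It is computed by one linear solve on the visited vertices. Set $\hat\alpha(y)=\hat v(y)-\hat v(s)$ if $y$ was visited, and $\hat\alpha(y)=0$ otherwise.

The next proposition is the central step, and we prove it in Appendix D.

**Proposition 2.** *Let $\Lambda=\log(enH)$ and $\tau\ge1$. Let $w_y\in[0,1]$ be deterministic weights that vanish unless $np_y\ge32\Lambda$ and $nN(y)\ge8\tau$. Then*
$$\sum_yw_yN(y)^2\,\mathbb E\big(\hat\alpha(y)-\alpha(y)\big)^2\lesssim\frac{\tau\Lambda}{n}+\frac1{\tau^2n}\sum_yw_yN(y)G_y.$$

### 4.3 ALGORITHM DERIVATION

We would like to use the last-visit estimator when $G_y>\tau$ and batch TD otherwise. Their total errors are of orders $H/(\tau n)$ and $\tau\Lambda/n$, which determines $\tau$. Although $G_y$ is unknown, one geometric sample is enough to make the choice.

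---

**Algorithm 1** Softmax Policy Gradient Estimation

**Input:** $n$. Set $\Lambda=\log(enH)$ and $\tau=\sqrt{H/\Lambda}$. Draw four independent batches of $n$ rollouts.

1. In batch 1, take the first rollout that visits $y$, if there is one. Call $y$ *long* if that rollout visits it more than $\tau$ times, and *short* if at most $\tau$ times.
2. Let $Z_y$ be the sum of $\min\{\xi_y/\tau,1\}$ over batch 2. Call $y$ *frequent* if $Z_y\ge64\Lambda$.
3. Let $\hat N(y)$ be the average of $\xi_y$ over batch 3.
4. Compute $\hat g^{\,\rm last}_y$ and $\hat\alpha(y)$ from batch 4.

**Output:** $H\hat g$, where
$$\hat g_y=\begin{cases}\hat g^{\,\rm last}_y&\text{if $y$ is long},\\ \hat N(y)\hat\alpha(y)&\text{if $y$ is short and frequent},\\0&\text{otherwise.}\end{cases}$$

---

### 4.4 ERROR RATE

**Theorem 3.** *Let $H\ge2$, $n\ge1$ and $\log(enH)\le H$. For every finite MDP with $|r|\le1$ and every $\theta$, Algorithm 1 makes $4nH$ calls on average and satisfies*
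$$\mathbb E\|H\hat g-\nabla J(\theta)\|^2\lesssim\frac{H^{5/2}\sqrt{\log(enH)}}{n}.$$

**Theorem 4.** *For $H\ge2$ and $B\ge H^2$,*
$$\mathcal E(B)\asymp\frac{H^3}{B}\min\big\{\sqrt{H\log B},\,H\big\},\qquad\mathcal E_{\rm unb}(B)\asymp\frac{H^4}{B}.$$

The proofs are in Appendix E.

### 4.5 COMMENT ON [PD-PG]: A TRADE-OFF BETWEEN BIAS AND HORIZON

Theorem 3 of [PD-PG] needs a correction. Take one state, two actions, $r\equiv1$ and $\theta=0$, so that the gradient is zero. Algorithm 2 of [PD-PG] outputs $\pm\frac H2$ times an independent geometric variable of mean $H$. Its second moment is at least $H^4/4$, which exceeds $4H^3$ when $H>16$. Its mean is $H/2$, because its first rollout starts at the pair being differentiated and stops there with probability $1/H$.

The intended order $H^3$ is nevertheless attainable. By (5), one rollout achieves it for the entire gradient. Theorem 1(b) shows that no unbiased estimator with budget $\mathcal O(H)$ improves on this in the worst case. Any further gain in the horizon requires bias, and Theorem 4 identifies the gain available.

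## 5 CONCLUSION

Over finite MDPs of arbitrary size, estimating a softmax policy gradient has horizon exponent $4$ without bias and $7/2$ with bias, the latter with a necessary square root of a logarithm. These results concern one gradient evaluation. They neither bound the cost of solving a constrained MDP from below nor establish convergence of a primal-dual method that uses Algorithm 1. For $B<H^2$, we have not determined the exact logarithmic factor.

## A PROOF OF THEOREM 1

**Construction.** Fix integers $D,\ell\ge1$ with $D\ell^2\le H$. Take a binary tree of depth $D$ with $L=2^D$ leaves. Replace each internal node by a corridor with positions $-\ell+1,\dots,\ell-1$.

Action $a\in\{\pm1\}$ moves position $i$ to $i+a$. Reaching $\pm\ell$ means entering the corresponding child, at position $0$ if that child is internal. The process starts at position $0$ of the root.

Fix $\beta\in(0,1)$ and signs $\sigma_z$ indexed by the leaves. At leaf $z$, either action stays at $z$ with probability $\gamma$. It moves to the absorbing states $\oplus$ and $\ominus$ with probabilities $(1-\gamma)(1\pm\beta\sigma_z)/2$. These two states pay $+1$ and $-1$ per step, and all other rewards are zero. There are $2\ell(L-1)+3\le3\ell L$ states.

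**The Gradient.** Leaf $z$ has value $\beta\sigma_zH\gamma/(1+\gamma)$. Let $T$ be the time at which a leaf is reached, and let $P_z(\theta)=\mathbb E[\gamma^T;\text{the leaf is }z]$. Then
$$\nabla J=\beta\sum_z\sigma_zb_z,\qquad b_z=\frac{H\gamma}{1+\gamma}\nabla P_z.$$
At $\theta=0$ we have $\mathbb ET=D\ell^2\le H$. Symmetry and Jensen's inequality give $P_z\ge\gamma^H/L\ge1/(4L)$.

Define a direction $u$ on the $D$ corridors leading to $z$. Put $u_{s,a}=1$ if $a$ points toward the exit leading to $z$, and $u_{s,a}=-1$ otherwise. Put $u=0$ elsewhere. Then $\|u\|^2\le4D\ell$ and $\partial_u\log\pi(a|s)=u_{s,a}$.

On every path to $z$, these scores sum to exactly $D\ell$. Hence $\partial_uP_z=D\ell P_z$, so $\|\nabla P_z\|^2\ge D\ell P_z^2/4$. Since $\gamma/(1+\gamma)\ge1/3$,
$$\|b_z\|^2\ge b^2:=\frac{H^2D\ell}{576L^2}.\tag{7}$$

**Bounding the Information.** Draw the signs independently and uniformly. The likelihood factorizes over leaves, so the signs remain independent given the estimator's observations and internal randomness.

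Let $m_z$ be the posterior mean of $\sigma_z$. It is a bounded martingale starting at $0$. It changes only when a call at $z$ leaves $z$, which has probability $1/H$. If the destination has sign $\chi$, then $m_z$ becomes $(m_z+\beta\chi)/(1+\beta m_z\chi)$. Given that the call leaves $z$, this update has variance
$$\frac{\beta^2(1-m_z^2)^2}{1-\beta^2m_z^2}\le\beta^2.$$
When the estimator stops, therefore,
$$\sum_z\mathbb Em_z^2\le\beta^2B/H.\tag{8}$$

**Arbitrary Estimators.** The error averaged over the signs is at least the expected posterior variance, which is
$$\beta^2\sum_z\|b_z\|^2(1-\mathbb Em_z^2)\ge\beta^2b^2(L-\beta^2B/H).$$
If $B\ge LH$, choose $\beta^2=LH/(2B)$. The bound becomes $H^3D\ell/(2304B)$.

Now take $D=\lfloor\min\{H,\log_2(B/H)\}\rfloor$ and $\ell=\lfloor\sqrt{H/D}\rfloor$. Then $D\ell\ge\frac12\sqrt{HD}$, which proves (a).

**Unbiased Estimators.** Let $X$ be unbiased, with finite worst-case error. Then $\mathbb E[Xm_z]=\mathbb E[X\sigma_z]=\beta b_z$. For $z\ne z'$, posterior independence gives $\mathbb E[m_zm_{z'}]=\mathbb E[\sigma_z\sigma_{z'}]=0$. By Bessel's inequality, Cauchy–Schwarz and (8),
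$$\mathbb E\|X\|^2\ge\sum_z\frac{\beta^2\|b_z\|^2}{\mathbb Em_z^2}\ge\frac{b^2L^2H}{B}=\frac{H^3D\ell}{576B}.$$
The averaged error equals $\mathbb E\|X\|^2-\beta^2\sum_z\|b_z\|^2$. Let $\beta\to0$, with $D=\lfloor H\rfloor$ and $\ell=1$. This proves (b).

Finally, mix $\rho_0$ with a small multiple of the uniform distribution. This changes only the vectors $b_z$, and does so continuously. The same bounds thus hold for the supremum over initial distributions of full support. ∎

## B PROOF OF THEOREM 2

**Construction.** Let $D=\lfloor H\rfloor$, and let $W$ be the even number in $\{nD+1,nD+2\}$. Take $D$ layers of $W$ states, followed by a layer $\{\oplus,\ominus\}$ of absorbing states paying $\pm1$ per step. Other rewards are zero. There are $DW+2\le3nH^2$ states.

The initial state is uniform on layer 1, and each action $a\in\{\pm1\}$ leads to the next layer. If $Y$ is the sign of the absorbing state reached, then $J=c\,\mathbb EY$, where $c=\gamma^DH\ge H/4$.

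In the *null* MDP all these transitions are uniform, and $\nabla J=0$. Write $\mathbb E_0$ for its expectation. We may assume $\mathbb E_0\|X\|^2<\infty$.

Reveal to the estimator the $n$ complete trajectories $((s_k^i,a_k^i)_{k\le D},Y^i)$. Average $X$ over all remaining randomness, whose law does not depend on the transition probabilities. This preserves unbiasedness and does not increase the error. Now $X$ is a function on a finite sample space. Under the null, all the revealed variables are independent and uniform.

**A Constraint Imposed by Unbiasedness.** Fix a layer $t\le D$. Choose a sign function $u$ on layer $t$, and sign functions $w_k$ summing to zero on the layers $t<k\le D$. Let $w_{D+1}$ be the sign of the absorbing state. Put
$$f_t(s,a)=a\,u(s),\qquad f_k(s,a)=w_k(s)\quad(k>t).$$
For each $k\ge t$, multiply the null transition probabilities out of layer $k$ by $1+\beta_kf_k(s,a)w_{k+1}(s')$, where $|\beta_k|<1$.

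For $s$ in layer $t$, the conditional mean of $Y$ given $(s,a)$ is then $a\,u(s)\prod_k\beta_k$. Hence
$$\frac{\partial J}{\partial\theta_{s,+1}}=\frac{c\,u(s)}{2W}\prod_{k=t}^D\beta_k.$$
Unbiasedness is an identity between polynomials in the $\beta_k$. Comparing the coefficients of $\prod_k\beta_k$ gives
$$\mathbb E_0\Big[X_{s,+1}\prod_{k=t}^D\sum_{i=1}^nf_k(s_k^i,a_k^i)\,w_{k+1}(s_{k+1}^i)\Big]=\frac{c\,u(s)}{2W}.$$

Multiply by $u(s)$, and average over independent uniform choices of $u,w_{t+1},\dots,w_D$. We obtain
$$\mathbb E_0[X_{s,+1}U_s]=\frac c{2W},\qquad U_s=\sum_{i:\,s_t^i=s}a_t^i\,(\mathbf K_{t+1}\cdots\mathbf K_D\mathbf Y)_i.\tag{9}$$
Here $\mathbf Y=(Y^1,\dots,Y^n)^\top$. The symmetric matrix $\mathbf K_k$ has entry $1$ at $(i,j)$ if $s_k^i=s_k^j$, and entry $-1/(W-1)$ otherwise.

**Bounding the Variance.** Under the null, the $\mathbf K_k$ are independent. Given $s^i_k$, the entries $\mathbf K_k(i,j)$ with $j\ne i$ are independent, with mean zero and second moment $1/(W-1)$. Thus $\mathbb E_0\mathbf K_k^2=(1+\frac{n-1}{W-1})\mathbf I$. Since the $a_t^i$ are independent signs,
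$$\sum_s\mathbb E_0U_s^2=\mathbb E_0\|\mathbf K_{t+1}\cdots\mathbf K_D\mathbf Y\|^2=n\Big(1+\frac{n-1}{W-1}\Big)^{D-t}\le en.$$
Sum (9) over layer $t$ and apply Cauchy–Schwarz. This gives $\sum_s\mathbb E_0X_{s,+1}^2\ge c^2/(4en)$. Summing over $t$,
$$\mathbb E_0\|X\|^2\ge\frac{Dc^2}{4en}\ge\frac{H^3}{350n}.\qquad∎$$

## C PROOF OF PROPOSITION 1

By the Markov property, $\alpha(y)=\mathbb E_y[R-v(s);\ s\text{ is never visited}]$. Also $N(y)=p_sG(s,y)$. Decomposing a path from $s$ at its last visit to $s$ gives
$$g_y=p_s\kappa,\qquad\kappa=\mathbb E_s[(R-v(s))I_y]=\operatorname{Cov}_s(R,I_y).$$
Let $\nu=\mathbb E_sI_y$. Then $|\kappa|\le2\nu$ and $p_s\nu\le p_y$, so $|g_y|\le2p_y$.

Given $K\ge2$, the sample covariance is a U-statistic with mean $\kappa$ and kernel $\frac12(R-R')(I_y-I_y')$. The kernel has second moment at most $2\nu$. A U-statistic of order two has variance at most $2/K$ times that of its kernel, so here the variance is at most $4\nu/K$. Therefore
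$$\mathbb E(\hat g_y^{\,\rm last}-g_y)^2\le\frac{4\nu p_s}{n}+\kappa^2\,\mathbb E\Big(\frac{K\mathbf 1\{K\ge2\}}n-p_s\Big)^2.$$
The last expectation is at most $2\operatorname{Var}(K/n)+2\Pr(K=1)/n^2\le4p_s/n$. Since $\kappa^2\le4\nu$, the total is at most $20\nu p_s/n\le20p_y/n$. ∎

## D PROOF OF PROPOSITION 2

### D.1 AUXILIARY LEMMAS

The first lemma is deterministic. We will apply it to empirical chains.

**Lemma 1.** *Consider a finite absorbing chain with source $o$ in which each pair $(s,a)$ can be entered only from $s$. Fix a nonterminal vertex $x$, and let $\varphi=G(\cdot,x)$ and $h=\varphi(o)/\varphi(x)\in[0,1]$.*

*(a) For every pair, $G(s,y)\,|\varphi(y)-\varphi(s)|\le\varphi(s)$.*

*(b) For $\tau\ge1$,*
$$\sum_{y:\,G(s,y)\le\tau}G(o,y)^2\big(\varphi(y)-\varphi(s)\big)^2\le6\tau\,\varphi(o)^2\log(e/h),$$
*where the right side is read as $0$ if $h=0$.*

*Proof.* (a) Starting from $y$, let $b$ be the expected number of visits to $x$ strictly before hitting $s$. Let $q$ be the probability of never hitting $s$. Then $\varphi(y)-\varphi(s)=b-q\varphi(s)$.

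The excursions following distinct visits to $s$ are disjoint, and only one of them fails to return. Hence $G(s,y)b\le\varphi(s)$ and $G(s,y)q\le1$. So $G(s,y)(\varphi(y)-\varphi(s))$ is a difference of two numbers in $[0,\varphi(s)]$.

(b) If $h=0$, then $\varphi$ vanishes on every vertex reachable from $o$. Assume $h>0$. For $\Psi(t)=t\log t-t$, $t'\ge0$ and $t>0$, we have
$$(\sqrt{t'}-\sqrt t)^2\le\Psi(t')-\Psi(t)-(t'-t)\log t.$$
Apply this with $t=\varphi(z)$ and $t'=\varphi(z')$ to each step $z\to z'$ of a path from $o$. Steps with $\varphi(z)=0$ have $\varphi(z')=0$ and contribute nothing.

Sum over the path and take expectations. The $\Psi$ terms telescope to $-\Psi(\varphi(o))$. Since $\mathbb E[\varphi(z')-\varphi(z)\mid z]=-\mathbf 1\{z=x\}$, the last term contributes $\varphi(o)\log\varphi(x)$. Keeping only the steps $s\to y$ on the left gives
$$\sum_yG(o,y)\big(\sqrt{\varphi(y)}-\sqrt{\varphi(s)}\big)^2\le\varphi(o)\log(e/h).\tag{10}$$

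If $G(s,y)\le\tau$, then $G(y,y)\le1+\tau\le2\tau$. For every vertex $z$, we have $p_z\varphi(z)\le\varphi(o)$. Hence $G(o,y)\varphi(y)\le2\tau\varphi(o)$ and $G(o,y)\varphi(s)\le\tau\varphi(o)$. It follows that
$$G(o,y)\big(\sqrt{\varphi(y)}+\sqrt{\varphi(s)}\big)^2\le6\tau\varphi(o).$$
Combining this with (10) proves (b). ∎

**The Deletion Process.** Let $\omega_1,\omega_2,\dots$ be independent rollouts with outcomes $R_1,R_2,\dots$. Let $F_m$ be the multigraph of the first $m$.

Fix $M$. Write down $\omega_M,\omega_{M-1},\dots,\omega_1$ in this order, and delete edges one at a time from the front. We use the filtration generated by $F_M$ and the edges deleted so far.

During *stage* $m$, the remaining multigraph $F$ consists of $\omega_1,\dots,\omega_{m-1}$ and the part of $\omega_m$ that starts at the *current vertex* $x$. Write $F(z)$ for the out-degree of $z$, and call $z$ *present* if $F(z)>0$. Let $G_F,v_F,\alpha_F$ refer to the uniform walk on $F$. This walk is absorbing, and
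$$F(z)=(m-1)G_F(o,z)+G_F(x,z),\tag{11}$$
$$(m-1)v_F(o)+v_F(x)=R_1+\dots+R_m.\tag{12}$$
Identity (11) holds because out-degree minus in-degree equals $(m-1)\mathbf 1_o+\mathbf 1_x$ on nonterminal vertices. For (12), sum the increments of $v_F$ over all edges. The sum is zero by harmonicity, and it telescopes along each path.

**Lemma 2.** *The next deletion changes $v_F(z)$, at every $z$ that remains present, by*
$$\Delta v(z)=-\zeta\,G_F(z,x)/F(x),\tag{13}$$
*where $\zeta$ does not depend on $z$, has conditional mean zero, and satisfies $|\zeta|\le2$. In particular, $v_F(z)$, frozen when $z$ disappears, is a bounded martingale.*

*Proof.* Let $k=F(x)$. If $k=1$, then $x$ has no incoming edge, so no other value changes. Take $\zeta=0$.

Suppose $k\ge2$, and distinguish parallel edges by random labels. The probability of a sequence of rollouts depends only on its edge counts. Hence all arrangements of the remaining edges into $m$ ordered paths to terminal vertices, the first from $x$ and the others from $o$, are conditionally equally likely.

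We count them by the BEST and matrix-tree theorems (Stanley, 1999, §5.6). Consider a directed multigraph in which each vertex has equal, positive in- and out-degree. These theorems say that the number of Eulerian circuits with a prescribed first edge is $\prod_z(\deg z-1)!$ times the determinant of the Laplacian with one vertex removed.

Merge the terminal vertices into one vertex. From it, add one edge to $x$ and $m-1$ edges to $o$. Dividing by the $(m-1)!$ orders of the latter edges shows that the number of arrangements is
$$\det\mathbf L_F\prod_{z\text{ present}}(F(z)-1)!.$$
Here $\mathbf L_F$ is the out-degree matrix minus the adjacency matrix, restricted to present vertices. The same formula counts the arrangements of $F-e$. Thus an edge $e$ from $x$ to $e^+$ is deleted next with probability
$$\frac{d_e}{k-1},\qquad d_e=\frac{\det\mathbf L_{F-e}}{\det\mathbf L_F}=1-\Gamma(x)+\Gamma(e^+).$$
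The last equality is the matrix determinant lemma, with $\Gamma(z)=\mathbf L_F^{-1}(z,x)=G_F(z,x)/k$ and $\Gamma=0$ at terminal vertices.

Let $\delta_e=v_F(e^+)-v_F(x)$. If $d_e>0$, put $v'=v_{F-e}$ and $\zeta=v'(e^+)-v'(x)\in[-2,2]$. Harmonicity gives $\mathbf L_F(v'-v_F)=-\zeta\mathbf 1_x$, which is (13). Evaluating (13) at $e^+$ and at $x$ gives $d_e\zeta=\delta_e$.

If $d_e=0$, then $x$ cannot reach a terminal vertex without using $e$. The walk from $x$ then surely traverses $e$, so $\delta_e=0$. The conditional mean of $\zeta$ is therefore $\sum_e\delta_e/(k-1)$, which vanishes by harmonicity at $x$. ∎

**Lemma 3.** *For every nonterminal $z$ with $p_z>0$,*
$$\mathbb E\big[(v_{F_n}(z)-v(z))^2;\ z\text{ is present in }F_n\big]\le\frac2{np_z}.$$

*Proof.* Run the deletion process with $M=n$. In a stage $m\ge2$, the martingale $v_F(o)$ ends at $(R_1+\dots+R_{m-1})/(m-1)$. By (12), $v_F(x)$ is therefore the conditional expectation of $R_m$. For $m=1$ this is immediate.

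Suppose $z$ is present in $F_n$, and stop when the current vertex first equals $z$. Optional stopping gives $v_{F_n}(z)=\mathbb E[R_I\mid F_n]$, where $I$ is the largest index of a rollout visiting $z$. By exchangeability, we may replace $R_I$ by the average outcome of the $K$ rollouts visiting $z$.

Given $K\ge1$, that average has mean $v(z)$ and variance at most $1/K$. Jensen's inequality and the binomial bound $\mathbb E[1/K;K\ge1]\le2/(np_z)$ finish the proof. ∎

### D.2 DETAILS FOR PROOF OF PROPOSITION 2

Consider only pairs with $np_y\ge32\Lambda$ and $nN(y)\ge8\tau$. Fix $M>n$, and run stages $M,\dots,n+1$, which take $F_M$ to $F_n$.

Before a deletion in stage $m$, call $y$ *active* if $F(y)\ge(m-1)N(y)/2$. An active pair has $F(y)\ge4\tau$, so both it and its state remain present after the deletion. Call an active pair *light* if $G_F(s,y)\le\tau$, and *heavy* otherwise.

Let $U_y$ and $U_y'$ be the sums of the increments $\Delta\alpha(y)=\Delta v(y)-\Delta v(s)$ over the steps at which $y$ is light and heavy, respectively. These labels are predictable. By Lemma 2, both sums are sums of orthogonal martingale differences.

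**Bounding the Light Increments.** If $y$ is light, then $G_F(x,y)\le G_F(y,y)\le2\tau\le F(y)/2$. By (11), $G_F(o,y)\ge N(y)/4$. Lemma 1(b) and (13) now give
$$\sum_{y\text{ light}}N(y)^2\Delta\alpha(y)^2\le96\,\tau\log(e/h)\,\Delta v(o)^2,\tag{14}$$
where $h=G_F(o,x)/G_F(x,x)$. Thus a single scalar martingale controls all light coordinates.

By (11), $G_F(x,x)\le F(x)$, so (13) gives $|\Delta v(o)|\le2h$. The function $h^2\log(e/h)$ increases on $(0,1]$. Treating $h\ge1/(mH)$ and $h<1/(mH)$ separately, we get
$$\log(e/h)\,\Delta v(o)^2\le\log(emH)\Big(\Delta v(o)^2+\frac4{m^2H^2}\Big).$$

During stage $m$, the martingale $v_F(o)$ moves from the average of $m$ outcomes to the average of the first $m-1$. Its expected sum of squared increments is therefore $\operatorname{Var}(R)/(m(m-1))$. The stage has $2H+1$ steps on average. Summing (14) over all steps yields
$$\sum_yN(y)^2\,\mathbb EU_y^2\lesssim\tau\sum_{m>n}\frac{\log(emH)}{m^2}\lesssim\frac{\tau\Lambda}n.\tag{15}$$

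**Bounding the Heavy Increments.** If $y$ is heavy, Lemma 1(a) and (13) give $|\Delta\alpha(y)|\le|\Delta v(s)|/\tau$.

The expected sum of squared increments of the frozen martingale $v_F(s)$ is at most the mean squared distance of its final value from $v(s)$. That final value is $v_{F_n}(s)$ if $s$ is present in $F_n$, and it lies in $[-1,1]$ in any case. By Lemma 3, the expected sum is at most
$$\frac2{np_s}+4(1-p_s)^n\le\frac6{np_y}.$$
With (4), this gives
$$N(y)^2\,\mathbb EU_y'^{\,2}\le\frac{6N(y)G_y}{\tau^2n}.\tag{16}$$

**Summarizing the Conclusion.** Let $E_y$ be the event that $F_m(y)\ge mN(y)/2$ for all $m\ge n$. Put $t=p_y/(4N(y))$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and (4) give $\mathbb Ee^{-t\xi_y}\le e^{-3p_y/16}$.

Hence $\exp(-tF_m(y)+3mp_y/16)$ is a nonnegative supermartingale in $m$, starting at $1$. If $E_y$ fails, it exceeds $e^{np_y/16}$ at some time. By the maximal inequality,
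$$\Pr(E_y^c)\le e^{-np_y/16}\le(nH)^{-2}.$$
Since $|\hat\alpha-\alpha|\le4$ and $\sum_yN(y)^2\le H^2$, these failures contribute at most $16/n^2$ to the sum in the proposition.

On $E_y$, the pair $y$ is active at every step, so
$$\hat\alpha(y)-\alpha(y)=U_y+U_y'+\big(\alpha_{F_M}(y)-\alpha(y)\big).$$
By Lemma 3, the last term tends to zero in mean square on $E_y$ as $M\to\infty$. The bounds (15) and (16) do not depend on $M$. Multiplying by $w_y\le1$ and summing over the finitely many pairs proves the proposition. ∎

## E PROOF OF THEOREMS 3 AND 4

### E.1 DETAILS FOR PROOF OF THEOREM 3

The hypothesis gives $\tau\ge1$. A geometric variable on $\{1,2,\dots\}$ with mean $G_y$ takes each value with probability at most $1/G_y$. This fact and Markov's inequality give
$$\Pr(y\text{ long})\le G_y/\tau,\qquad\Pr(y\text{ short})\le\min\{1,\tau/G_y\}.$$
Such a variable is also at least $G_y/2$ with probability at least $1/2$. So $\mu_y=\mathbb EZ_y$ satisfies
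$$\tfrac n4\min\{p_y,N(y)/\tau\}\le\mu_y\le n\min\{p_y,N(y)/\tau\}.\tag{17}$$
The choice of case uses batches 1 and 2, and is independent of the estimates. We bound the contribution of each case to $\mathbb E\|\hat g-g\|^2$.

**Long Pairs.** By Proposition 1, (3) and (4), these contribute at most
$$\sum_y\frac{G_y}\tau\cdot\frac{20p_y}n=\frac{20H}{\tau n}.$$

**Pairs Set to Zero.** Such a pair is either unvisited in batch 1, or short and not frequent. We have $\Pr(Z_y<64\Lambda)\le128\Lambda/\mu_y$. This is trivial if $\mu_y\le128\Lambda$, and otherwise follows from Chebyshev's inequality and $\operatorname{Var}Z_y\le\mu_y$. By (17), the probability that $y$ is set to zero is at most
$$(1-p_y)^n+\min\Big\{1,\frac\tau{G_y}\Big\}\frac{128\Lambda}{\mu_y}\le\frac1{np_y}+\frac{512\,\tau\Lambda}{nN(y)}.$$
Multiply by $g_y^2$ and sum. By (6) and (3), the contribution is at most $(2\sqrt H+512\,\tau\Lambda)/n$.

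**Short Frequent Pairs with $\mu_y<32\Lambda$.** Chernoff's bound gives $\Pr(Z_y\ge64\Lambda)\le e^{-32\Lambda/3}\le(nH)^{-10}$. By (4),
$$\mathbb E\big(\hat N(y)\hat\alpha(y)-g_y\big)^2\le16\,\mathbb E\xi_y^2\le32HN(y).$$
The contribution is at most $32H^2(nH)^{-10}\lesssim1/n$.

**Short Frequent Pairs with $\mu_y\ge32\Lambda$.** By (17), these pairs satisfy the conditions of Proposition 2. By (4), $\operatorname{Var}\hat N(y)\le2N(y)^2/(np_y)\le N(y)^2$. Batches 3 and 4 are independent, so
$$\mathbb E\big(\hat N(y)\hat\alpha(y)-g_y\big)^2\le4N(y)^2\,\mathbb E\big(\hat\alpha(y)-\alpha(y)\big)^2+\frac{4g_y^2}{np_y}.$$
Apply Proposition 2 with $w_y=\Pr(y\text{ short and frequent})\le\tau/G_y$ on these pairs, and $w_y=0$ elsewhere. Together with (3) and (6), it bounds their contribution by a constant times $(\tau\Lambda+H/\tau+\sqrt H)/n$.

Since $\tau\Lambda=H/\tau=\sqrt{H\Lambda}$, the four cases give $\mathbb E\|\hat g-g\|^2\lesssim\sqrt{H\Lambda}/n$. Multiplying by $H^2$ proves Theorem 3. ∎

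### E.2 DETAILS FOR PROOF OF THEOREM 4

For $B\ge H^2$, we have $B\ge2H$ and $\log(B/H)\ge\frac12\log B$. Theorem 1 therefore gives both lower bounds.

REINFORCE with $\lfloor B/H\rfloor$ rollouts has error $\mathcal O(H^4/B)$ by (5). This settles the unbiased case.

For the remaining upper bound, let $n=\lfloor B/(4H)\rfloor$. If $n\ge1$ and $\log(enH)\le H$, apply Theorem 3. Otherwise, either $H<4$ or $\log(eB)>H$. In both cases $H\lesssim\sqrt{H\log B}$, so REINFORCE already attains the stated order. ∎
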